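# Adaptive Caching Polynomially Matches Learning and Monotone Schemes in the Worst Case, on Every Graph with Large Enough Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mateescu and Dechter showed that AND/OR Adaptive Caching, **AOC(i)**, simulates two other time-space schemes on graphical models without determinism. We allow determinism and compare schemes by their worst case over the tables on a given structure. We prove that **AOC(i)** is optimal, up to polynomial factors in both time and space, against two large classes: 1) resolution and polynomial calculus, in characteristic other than 2, on the binary encoding of the variables; and 2) straight-line programs with arbitrary monotone real operations, even if they only decide consistency. This holds for every connected structure and every memory bound, with absolute constants in the exponents, provided the domains are large enough. If each of the $n$ variables lies in between 2 and $r$ scopes, the domain size must be a power of two that is at least $2^{16r}$ for the first class, and at least a fixed polynomial in $2^r n$ for the second. The proofs rest on an approximate min-max theorem that expresses the time exponent of **AOC(i)** through nested havens in the primal graph.

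## 1 Introduction

Given a graph and a memory limit, which inference scheme should be used? Mateescu and Dechter [2007] proposed adaptive caching, and showed that it simulates elimination with conditioning and tree decomposition with conditioning. Their comparison covers those two competitors and needs strictly positive tables. They observed that the schemes become incomparable once tables contain zeros.

Zeros also permit new algorithms. A solver can learn nogoods, reorder variables, restart, and keep information that matches no context of any pseudo tree. On individual instances such a solver can be far faster than **AOC(i)**. We ask whether there is a *graph* on which it gives a substantially better time-space guarantee.

For the two classes in the abstract, and under the domain assumptions stated there, the answer is no. Suppose that a scheme from either class handles all constraint networks on a structure in time $T$ and space $S$, with domain size $k$. We show that there are a bound $i$ and one pseudo tree for which **AOC(i)** solves every model on that structure in

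$$\text{time } O\big(rn\,(kST)^{c}\big)\qquad\text{and space } O\big(n\,(kS\log T)^{c}\big),$$

where $c$ is an absolute constant (Theorems 2 and 3). Conversely, **AOC(i)** can be carried out within either class. The three worst-case trade-offs therefore agree up to polynomials, graph by graph. For learning on structures with bounded $r$, a constant domain size suffices.

The link between them is a graph parameter $h_s(G)$, which measures how often a highly connected region survives the deletion of $s$ vertices. If it is small, we construct a good pseudo tree. If it is large, we prove a lower bound for both classes.

Earlier results for arbitrary graphs concern the ends of the trade-off. Treewidth governs the power of local consistency [Atserias *et al.*, 2007]. Treewidth and treedepth give the exponents of monotone arithmetic circuits and formulas [Komarath *et al.*, 2020]. For intermediate memory, Deeds *et al.* [2025] compare classes of query plans and improve on cached pseudo trees at equal space, but give no general lower bounds. Rambaud [2025] studies parameters between treedepth and treewidth through excluded minors.

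The closest lower bounds are those of Beame *et al.* [2012] for resolution and Beck *et al.* [2013] for polynomial calculus. They concern particular grid formulas, and do not determine the trade-off of a given graph. From them we take the combination of a random restriction with a recursive subdivision of time. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

Logarithms are to base 2.

DEFINITION **1 (structure, model)** *A* structure $H=(V,F)$ *consists of $n\ge2$ variables and a family $F$ of nonempty subsets of $V$, called* scopes*, with repetitions allowed. Its* primal graph $G$ *joins variables that share a scope. A* model *on $H$ with domain size $k$ gives each scope a table of nonnegative reals, indexed by tuples over $[k]$. Its* value *is the sum, over all assignments, of the product of the selected entries. A* constraint network *is a model with 0/1 tables. It is* consistent *if its value is positive.*

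Throughout, $G$ is connected, and the family $F(v)$ of scopes containing $v$ satisfies $2\le|F(v)|\le r$. The lower limit can be met by adding unary scopes, which leaves $G$ unchanged. For $K\subseteq V$, let $\partial K$ be the set of vertices outside $K$ that have a neighbor in $K$. Components are identified with their vertex sets.

DEFINITION **2 (pseudo tree, context)** *A* pseudo tree *is a rooted tree on $V$ in which adjacent vertices of $G$ are always ancestor and descendant. If $K$ is the subtree rooted at $X$, the* context *of $X$ is $\partial K$, listed from the root downwards. The* treedepth $td(G)$ *is the least height of a pseudo tree, counted in vertices.*

DEFINITION **3 (derivation)** *A* derivation *of* time $T$ *is a sequence of lines $1,\dots,T$. Each line is an axiom or has one or two earlier lines as premises. The* memory $M_c$ *is the set of lines $u\le c$ that are premises of some line after $c$.*

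Axioms may be repeated, so the input is not charged to memory.

## 3 Description of Algorithms

### 3.1 Adaptive Caching - AOC(i)

**AOC(i)** is depth first AND/OR search along a pseudo tree [Mateescu and Dechter, 2007]. The cache of $X$ is indexed by the last $i$ variables of its context, or by the whole context if that is shorter. If the context is longer, the variable preceding those $i$ is the *flag* of $X$, and the cache is emptied whenever the flag is instantiated. A visit that misses the cache *expands* $X$, trying its $k$ values.

DEFINITION **4 (time exponent)** *The number $e_i(G)$ is the least integer $e$ such that, for some pseudo tree, **AOC(i)** instantiates each variable at most $k^e$ times, for every $k$ and every model.*

The algorithm then performs $O(rnk^{e_i(G)})$ arithmetic operations and stores $O(nk^i)$ numbers. For a fixed pseudo tree, let $a(X)$ be the least nonnegative integer such that $X$ is always expanded at most $k^{a(X)}$ times. It is 0 at the root and grows by at most 1 from parent to child.

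LEMMA **1** *Let $X$ lie in the subtree rooted at $Y$. If this subtree contains $m\le i$ variables of the context of $X$, then $a(X)\le a(Y)+m$.*

Proof: The flag of $X$, if any, is a proper ancestor of $Y$. During one expansion of $Y$, the cache of $X$ is therefore never emptied, and at most $k^m$ keys occur. □

### 3.2 Learning Schemes

Let $k=2^b$ and write each variable as $b$ bits. Fix a field of characteristic other than 2. A *literal* is $\xi$ or $1-\xi$ for a bit $\xi$. A *term* is a product of literals on distinct bits.

A *refutation* of a constraint network is a derivation whose lines are linear combinations of terms. An axiom is the indicator term of a forbidden tuple. Any other line equals, as a function on the Boolean cube, a linear combination of its premises or a literal times its premise. The last line is the empty product 1. The *space* $S$ is the largest total number of terms in a memory $M_c$.

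This includes polynomial calculus with resolution [Alekhnovich *et al.*, 2002]. A nogood is a single term, and a resolution step takes $O(nb)$ lines and constant extra space. So the class covers nogood recording and clause learning under any ordering, restart and deletion policy, as long as the inferences are resolution steps on these bits.

On an inconsistent network, **AOC(i)** yields a refutation. Whenever $X$ receives value 0, derive the term of the current assignment to its context, as follows. Each value of $X$ is excluded by an axiom or by the term of a child. Multiply these $k$ terms up to $X$ and its whole context, and add them along a binary tree on the bits of $X$. The total time is $O(n^2bk^{e_i(G)})$ and the space is $O(nk^i+nb)$.

### 3.3 Monotone Programs

A *monotone program* is a derivation, fixed in advance for $H$ and $k$, whose lines compute real numbers. An axiom is a table entry or a constant. Any other line applies an arbitrary real function to its premises, nondecreasing in each argument [Pudlák, 1997]. The *space* is $S=\max_c|M_c|$. The program *decides consistency* if its last line is larger on every consistent network than on every inconsistent one.

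Sums, maxima, thresholds, rounding and products of nonnegative numbers are all allowed. A program that approximates the value within any finite factor decides consistency. Without pruning, **AOC(i)** is a monotone program.

## 4 AOC(i) and Nested Havens

Havens are the obstructions to small treewidth [Seymour and Thomas, 1993]. To account for memory, we nest them.

DEFINITION **5 (haven, refinement, rank)** *A* haven of order $s\ge1$ *is a pair $(K,\beta)$ with $K\subseteq V$. The map $\beta$ assigns to each $N\subseteq V$ with $|N|<s$ a component of $G[K\setminus N]$, so that $N\subseteq N'$ implies $\beta(N')\subseteq\beta(N)$.*

*A haven $(K',\beta')$ of the same order* refines *it if $K'\subseteq K$ and $\beta'(N)\subseteq\beta(N)$ for all $N$. The refinement* avoids $P$ *if $K'\cap P=\emptyset$.*

*Every haven has* rank *at least 0. It has rank at least $d+1$ if every set of at most $s$ vertices is avoided by some refinement of rank at least $d$. We let $h_s(G)$ be one more than the largest rank of a haven of order $s$, or 0 if there is none.*

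Note that $\beta(N)=\beta(N\cap K)$. A haven has $|K|\ge s$, so rank $d$ forces $|K|\ge s(d+1)$. Hence $s\,h_s(G)\le n$. Each haven has a set $P_\beta$ of at most $s$ vertices such that all refinements avoiding $P_\beta$ have smaller rank.

**Example 1** A haven of order 1 is a choice of component. Its rank, plus one, obeys the recursion for treedepth, so $h_1(G)=td(G)$. A clique has $h_s=\lfloor n/s\rfloor$.

Now take a grid made of $m\ge2$ square blocks of side $2s$ in a row. A *window* is a pair of adjacent blocks. It is *clean* if it contains at most $s$ vertices of the deleted set $C$. A run $I$ of consecutive clean windows gives a haven on their union minus $C$: for $|N|<s$, each window has a row and each block has a column untouched by $C\cup N$, so all untouched columns lie in one component. As $C$ grows, keep the longest clean subrun. Each newly unclean window costs at most a factor 2 in $|I|+1$, and $d$ rounds spoil at most $2d$ windows. Thus $h_s\ge\log_4(m/2)$.

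THEOREM **1 (havens bound the exponent)** *For every connected graph $G$ and every $s\ge1$,*
$$e_{7s}(G)\le16s\,\big(h_s(G)+1\big).$$

The construction splits a subproblem whenever its boundary is poorly connected, a standard step for treewidth (see [Diestel *et al.*, 1999]). The new point is to repair the most recently assigned parts of the boundary first. This keeps all the havens met along a branch nested.

For a connected set $K$, call $Y\subseteq\partial K$ *linked* if any two disjoint sets $A,B\subseteq Y$ of size $2s$ are joined by $s$ disjoint paths in $G[K\cup A\cup B]$. Disjoint always means vertex-disjoint, and a path may be a single vertex.

LEMMA **2** *Let $Y\subseteq\partial K$ be linked, with $|Y|\ge7s$ and $K\cup Y\subseteq W$. For $|N|<s$, exactly one component $\beta_Y(N)$ of $G[W\setminus N]$ misses fewer than $2s$ vertices of $Y$. The pair $(W,\beta_Y)$ is a haven, which we call the haven of $Y$ in $W$. If $K',Y'$ satisfy the same assumptions and $G[W]$ contains $5s$ disjoint paths from $Y$ to $Y'$, then $\beta_Y=\beta_{Y'}$.*

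Proof: By linkedness, a union of components that contains at least $2s$ vertices of $Y$ misses fewer than $2s$. Add components one at a time until their union first contains at least $2s$. The last component then contains more than $3s$, so by itself it misses fewer than $2s$. Any two sets that each miss fewer than $2s$ vertices of $Y$ intersect. This gives uniqueness and the haven condition.

Of the $5s$ paths, fewer than $s$ meet $N$, fewer than $2s$ start outside $\beta_Y(N)$, and fewer than $2s$ end outside $\beta_{Y'}(N)$. Any remaining path shows that these components are equal. □

LEMMA **3** *If $Y\subseteq\partial K$ is not linked, there is a nonempty $P\subseteq K$ with $|P|<s$ such that, for each component $K'$ of $G[K\setminus P]$:*

*a) $|\partial K'|\le|\partial K|-|P|$;*

*b) there are disjoint paths, one ending at each vertex of $P$, that start in $Y\setminus\partial K'$ and have all their other vertices in $K\setminus K'$.*

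Proof: Let $A,B$ violate linkedness. Menger's theorem in $G[K\cup A\cup B]$ gives an $A$–$B$ separator $N$ with $|N|<s$, and $|N|$ disjoint $A$–$B$ paths. Each meets $N$ once and meets $A\cup B$ only at its ends. Put $P=N\cap K$. This set is nonempty, because the connected set $K$ has neighbors in both $A\setminus N$ and $B\setminus N$.

A component $K'$ cannot have neighbors in both of these sets. Say it has none in $A\setminus N$. Then
$$|\partial K'|\le|\partial K|-|A\setminus N|+|P|\le|\partial K|-2s+|N|,$$
which gives a). For b), take the segments of the paths from $A$ to $P$. Each starts in $A\setminus N$ and avoids $N$ before its last vertex, so it cannot enter $K'$. □

**Proof of Theorem 1.** The following procedure builds a pseudo tree on a connected set $K$. It carries sets $K_0\supseteq\dots\supseteq K_m\supseteq K$ and havens $(K_j,\beta_j)$ for $j<m$. We write $Y_j=\partial K\cap K_j$, so $Y_0\supseteq\dots\supseteq Y_m$. The first call has $m=0$ and $K=K_0=V$.

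```
Algorithm BUILD(K)
1 if |Y_j| < 7s for some j < m then
      reset m to the least such j;
      keep only K_0,...,K_m and β_0,...,β_(m-1)
2 if some Y_j with j ≤ m is not linked then          // CUT
      take the largest such j; get P from Lemma 3
3 else if |Y_m| < 7s then                            // GROW
      let P consist of any one vertex of K
4 else                                               // OPEN
      let β = β_m be the haven of Y_m in K_m; P = P_β ∩ K
5 arrange P as a chain
6 for each component K' of G[K \ P] do
      attach BUILD(K') below the chain
      (after OPEN, pass on β_m and K_(m+1) = K' as well)
```

Only OPEN can have $P=\emptyset$. In that case we return the tree of its single recursive call, which is a GROW. So the procedure terminates with a pseudo tree, and the top variable built for $K$ has context $\partial K$. Below, the state of a call is always taken after line 1.

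*Step 1: if $j<m$ and $Y_j$ is linked, then $\beta_j$ is the haven of $Y_j$ in $K_j$.*

Follow the branch from the call that defined $\beta_j$. All these calls have $|Y_j|\ge7s$. Among those where $Y_j$ is linked, take two consecutive ones, with sets $Y$ and $Y'$. By Lemma 2, it suffices to find $5s$ disjoint paths from $Y$ to $Y'$ in $G[K_j]$.

We maintain that all but at most $s$ vertices of the current $Y_j$ are ends of disjoint paths from $Y$ inside $K_j\setminus K$. The first of the two calls adds at most $s$ boundary vertices, so one-vertex paths establish this.

Every call strictly between the two is a CUT with index at least $j$. The paths of Lemma 3b therefore start at distinct vertices of $Y_j$ that leave the boundary. Append them to the existing paths where these exist, and keep the paths of the vertices that stay. The new pieces lie in $K\setminus K'$, so disjointness is preserved. The number of boundary vertices without a path does not grow. At the end we have at least $6s$ paths.

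*Step 2: $m\le h_s(G)$.*

Suppose OPEN defines $\beta_m$ with $m\ge1$. Then $Y_{m-1}$ is linked and contains $Y_m$. By Step 1, both $\beta_m(N)$ and $\beta_{m-1}(N)$ miss fewer than $2s$ vertices of $Y_m$. They intersect, and $K_m\subseteq K_{m-1}$, so the first is contained in the second. Thus $(K_m,\beta_m)$ refines the previous haven. It also avoids $P_{\beta_{m-1}}$. Hence the ranks along the list strictly decrease.

*Step 3: the cost.*

Run **AOC(7s)** on the resulting tree. Let $a(K)$ be the value of $a$ at the top variable of $K$, and put
$$\Phi(K)=a(K)+|\partial K|.$$
From a call to its child, each summand grows by at most $|P|$. So $\Phi$ grows by at most 2 in GROW and at most $2s$ in OPEN. By Lemma 3a it does not grow in CUT.

We claim that $\Phi(K)\le\Phi(K_m)+14s$. If $|Y_m|<7s$, then Lemma 1 and $\partial K\subseteq\partial K_m\cup Y_m$ give
$$\Phi(K)\le\Phi(K_m)+2|Y_m|\le\Phi(K_m)+14s-2.$$
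If $|Y_m|\ge7s$, then line 1 did not change $m$. There is also a parent call, and it was not OPEN, since otherwise $Y_m$ would be empty. If the parent was GROW, apply the last display to the parent. If it was CUT, use induction. This proves the claim.

It follows that $\Phi(K_{j+1})\le\Phi(K_j)+16s$, and $\Phi(K_0)=0$. By Step 2, $a(K)\le16s\,h_s(G)+14s$. Each variable of the chain $P$ is instantiated at most $k^{a(K)+s}$ times, which proves the theorem. □

## 5 From Havens to Lower Bounds

For a derivation of time $T$ and space $S$, put $L=S\lceil\log T\rceil$. For each of our two classes we will prove, with a suitable $\kappa$, that
$$T\ \ge\ \left(\frac{\kappa^{\ell}}{L}\right)^{h_{3\ell-2}(G)}\qquad\text{for every integer }\ell\ge1. \tag{1}$$

LEMMA **4** *If (1) holds with $k^{\delta}\le\kappa\le k$, where $\delta>0$, then there is an $i$ such that*
$$k^i\le(kS\log T)^c\qquad\text{and}\qquad k^{e_i(G)}\le(kST)^c, \tag{2}$$
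*where $c$ depends only on $\delta$.*

Proof: Take the least $\ell\ge1$ with $\kappa^\ell\ge L^2$. Put $s=3\ell-2$, $h=h_s(G)$ and $i=7s$. Then $\kappa^\ell\le kL^2$, and (1) gives $\kappa^{\ell h}\le T^2$. We have $i\le21\ell$, and Theorem 1 gives $e_i(G)\le48\ell(h+1)$. Hence $k^i\le(kL^2)^{21/\delta}$ and $k^{e_i(G)}\le(kL^2T^2)^{48/\delta}$. □

### 5.1 The Parity System

Both proofs use a variant of Tseitin's parity system, in the spirit of [Atserias *et al.*, 2007]. Let $\Sigma_v$ be the set of even-weight vectors in $\mathbb F_2^{F(v)}$. Fix a scope $f_0$. For $z\in\prod_v\Sigma_v$ and $f\in F$, consider the equation
$$E_f:\qquad\sum_{v\in f}z_{v,f}=[f=f_0]\pmod 2 .$$
The equations sum to $0=1$, so they have no common solution. The zero assignment violates only $E_{f_0}$.

LEMMA **5** *Let the scopes $f,f'$ both meet a connected set $R$. An assignment violating only $E_f$ can be changed on $R$ so that it violates only $E_{f'}$.*

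Proof: Join $f$ to $f'$ by a sequence of distinct scopes in which consecutive ones share a variable of $R$. For each consecutive pair, flip the two corresponding coordinates of that variable. □

### 5.2 Following a Derivation Backwards

Fix $\ell$, and put $s=3\ell-2$ and $h=h_s(G)$. Place the lines, in order, at the leaves of a binary tree of depth $\lceil\log T\rceil$. Name each internal node by the last leaf $c$ of its left subtree. Let $\mathcal L(t)$ be the union of $M_c$ over the ancestors $c$ of the leaf $t$.

The next argument is abstract. Give each variable a finite nonempty set of values, and let $\gamma$ range over partial assignments. Suppose that for each line $u$ and each $\gamma$, either $u$ is declared *narrow* at $\gamma$, or $u$ *demands* a specified set of at least $\ell$ variables outside $\operatorname{dom}\gamma$.

DEFINITION **6 (stack, position)** *A* stack for $t$ *is a sequence $\emptyset=\gamma_0\subset\dots\subset\gamma_m$ in which each $\gamma_j$ extends $\gamma_{j-1}$ to the set demanded at $\gamma_{j-1}$ by some line of $\mathcal L(t)$. Its* size *is $|\operatorname{dom}\gamma_m|$.*

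*A* position *is a triple $(K,\beta,\gamma)$, where $(K,\beta)$ is a haven of order $s$ and $K\cap\operatorname{dom}\gamma=\emptyset$. A position* extends *another if it refines the haven and extends the assignment.*

LEMMA **6** *Suppose that a relation "line $u$ fails at position $\pi$" has the following properties.*

* **(F1)** *Line $T$ fails at every position with $\gamma=\emptyset$. No axiom fails anywhere.*
* **(F2)** *Let $u$ fail at $(K,\beta,\gamma)$, let $P$ be disjoint from $\operatorname{dom}\gamma$, and let $(K',\beta')$ be a refinement avoiding $P$. Then $u$ fails at $(K',\beta',\gamma')$ for some extension $\gamma'$ of $\gamma$ to $P$.*
* **(F3)** *Let $t$ fail at $\pi$. For each premise $u$ of $t$, let $\pi_u$ be a position that $\pi$ extends, with $u$ narrow at its assignment. Then some premise $u$ fails at $\pi_u$.*

*Then some line has a stack of size at least $\ell h$.*

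Proof: Assume that $h\ge1$ and that all stacks are smaller. We keep a current line $t$ and a list of positions, each extending the one before. Their assignments form a stack for $t$, and $t$ fails at the last position. Initially $t=T$, and the only position has $\gamma=\emptyset$ and a haven of rank $h-1$.

To *process* an ancestor $c$ of $t$, repeat the following while some line of $M_c$ demands a set $P$ at the last assignment. Split $P$ into $\lceil|P|/s\rceil$ sets of size at most $s$. Refine the last haven to avoid each in turn, losing at most one unit of rank each time. Then append a position given by (F2). When all lines of $M_c$ are narrow, mark the last position as $\pi(c)$.

The rank always suffices. Indeed $\lceil|P|/s\rceil\le|P|/\ell$: this is clear if $\ell=1$ or $|P|\le s$, and otherwise it follows from $s\ge2\ell$. So the number of refinements along the list, including those now needed, is at most the size of a stack divided by $\ell$. It is therefore at most $h-1$.

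Process the ancestors of $t$ from the root down. By (F1), $t$ has premises. For a premise $u$, let $c_u$ be the lowest common ancestor of $u$ and $t$. Then $u\le c_u<t$, so $u\in M_{c_u}$ and $u$ is narrow at $\pi(c_u)$. By (F3), some premise $u$ fails at $\pi(c_u)$.

Delete the positions after $\pi(c_u)$. The remaining steps came from common ancestors of $u$ and $t$, so they form a stack for $u$. Make $u$ the current line, process its ancestors below $c_u$, and continue. The current line decreases forever, a contradiction. □

## 6 AOC(i) Compared to Learning

THEOREM **2 (AOC(i) matches learning)** *Let $H$ be as in Section 2, and let $k\ge2^{16r}$ be a power of two. There is an inconsistent constraint network on $H$ with domain size $k$ such that every refutation of it, in characteristic other than 2, satisfies (1) with $\kappa=k^{1/400}$. Consequently, if this network has a refutation of time $T$ and space $S$, then (2) holds for some $i$, with an absolute constant $c$.*

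Proof: We assume that 16 divides $b=\log k$, and prove (1) with $\kappa=\exp(b/256)$. In general, the network ignores the last $b\bmod16$ bits of each variable, and the restriction below sets them to 0. This loses at most half of the bits, and $\exp(b/512)\ge k^{1/400}$.

*The network.* For each $v$, choose a linear map $D_v:\mathbb F_2^b\to\Sigma_v$ with the following property. For every nonempty proper $U\subset F(v)$, the form $\sum_{f\in U}D_v(\xi)_f$ involves more than $b/4$ bits. Under a random map each such form is uniform, so by Hoeffding's inequality the property fails with probability at most $2^r\exp(-b/8)<1$. The table of $f$ allows a tuple exactly when its images under these maps satisfy $E_f$.

*The restriction.* Split the bits of each variable into groups of 8. In each group, independently, fix one random bit to a random value. A term *survives* if it does not become zero. It is *heavy* on $v$ if, before the restriction, it contains at least $b/16$ bits of $v$.

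A group containing $j$ bits of a term kills it with probability $j/16$. So a term heavy on $v$ survives the groups of $v$ with probability at most $1/\kappa$. By independence, fixed terms that together are heavy on $p$ distinct variables all survive with probability at most $\kappa^{-p}$.

Fix any outcome of the restriction. We apply Lemma 6 with one dummy value per variable, so that $\gamma$ is just a set. A line is narrow at $\gamma$ if each surviving term has fewer than $\ell$ heavy variables outside $\gamma$. Otherwise it demands the heavy variables outside $\gamma$ of one offending term.

*Characters.* As in [Buss *et al.*, 2001], expand functions of the free bits in the basis $\chi_A=(-1)^{\sum_{j\in A}\xi_j}$. The *support* of a function is the family of sets $A$ with nonzero coefficient.

For $U\subseteq F$, the sum of the restricted equations $E_f$, $f\in U$, reads $\chi_{A(U)}=\sigma(U)$ with $\sigma(U)=\pm1$. We have
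$$A(U\triangle U')=A(U)\triangle A(U'),\qquad\sigma(U\triangle U')=\sigma(U)\sigma(U').$$
Say that $U$ *cuts* $v$ if it contains some but not all of $F(v)$. The set $A(U)$ contains more than $b/8$ bits of each cut variable, and no other bits. Since $G$ is connected, $A(U)$ determines $U$ up to complement.

Fix a haven $(K,\beta)$. Call $A$ *thin* if fewer than $\ell$ variables of $K$ have more than $b/16$ bits in $A$. Suppose that $A,B$ are thin and $A\triangle B=A(U)$. The set $N_U$ of variables of $K$ cut by $U$ then has size at most $2\ell-2$. The connected set $\beta(N_U)$ contains no cut variable, so the scopes meeting it are all in $U$ or all outside $U$. In the second case call $U$ *small*. Exactly one of $U$ and its complement is small.

For thin $A$, define a linear functional on the span of the thin characters by
$$\lambda_A(\chi_B)=\begin{cases}\sigma(U)&\text{if }A\triangle B=A(U)\text{ with }U\text{ small},\\0&\text{if }A\triangle B\text{ is not of the form }A(U).\end{cases}$$

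Suppose that $A,B,C$ are thin, with $A\triangle B=A(U)$ and $B\triangle C=A(U')$ for small $U,U'$. The set $N=N_U\cup N_{U'}$ has size at most $3\ell-3<s$ and contains $N_{U\triangle U'}$. A scope meeting $\beta(N)$ is in neither $U$ nor $U'$. Hence $U\triangle U'$ is small too. It follows that
$$\lambda_A=\sigma(U)\lambda_B\qquad\text{and}\qquad\lambda_C(\chi_A)=\sigma(U)\lambda_C(\chi_B) \tag{3}$$
for all thin $A,B,C$ with $A\triangle B=A(U)$ and $U$ small. In particular, all the functionals vanish on a function as soon as those indexed by its support do.

*Failure.* A line *fails* at $(K,\beta,\gamma)$ if each surviving term has fewer than $\ell$ heavy variables in $K$, and some $\lambda_A$ is nonzero on the restricted line. The first condition makes every set of the support thin, even after one bit is added or removed.

Under refinement, thin sets stay thin and small sets stay small. So a line satisfying the first condition for $K$ fails at $(K,\beta)$ if and only if it fails at a given refinement. This proves (F2).

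For (F1), the last line has $\lambda_\emptyset(1)=1$. Let $u$ be a surviving axiom of the scope $f$ that satisfies the first condition. Then $|f\cap K|<\ell$. Every variable of $f$ lies in another scope, so $N_{\{f\}}=f\cap K$ and $\{f\}$ is small. Since $u$ is nonzero only where $E_f$ is violated,
$$\chi_{A(\{f\})}\,u=-\sigma(\{f\})\,u .$$
Applying $\lambda_C$ and (3) gives $\lambda_C(u)=-\lambda_C(u)$. The characteristic is not 2, so $u$ does not fail.

For (F3), each premise $u$ satisfies the first condition at $\pi_u$. It therefore suffices to show that some premise fails at $\pi$. This is immediate for linear combinations and for multiplication by a fixed literal. Multiplication by a free literal produces $(u\pm\chi_{\{j\}}u)/2$. For $B$ in the support of $u$, the definition gives
$$\lambda_{B\triangle\{j\}}(\chi_{\{j\}}u)=\lambda_B(u).$$
So if all the functionals vanish on $u$, they vanish on the product.

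*Counting.* Assume $h\ge1$. By Lemma 6, every restriction admits a stack of size at least $\ell h$ for some line $t$. A shortest such stack has at most $h$ steps. Allowing repetitions, it gives $h$ surviving terms from $\mathcal L(t)$ that together are heavy on at least $\ell h$ variables. The lines of $\mathcal L(t)$ contain at most $L$ terms. The union bound gives $1\le TL^h\kappa^{-\ell h}$, which is (1). Lemma 4 completes the proof. □

## 7 AOC(i) Compared to Monotone Programs

THEOREM **3 (AOC(i) matches monotone programs)** *There are absolute constants $C$ and $c$ with the following property. For $H$ as in Section 2 and $k\ge2$, every monotone program that decides consistency satisfies (1) with*
$$\kappa=\frac{k}{C\,8^r\,n\log n\log k}.$$
*Consequently, if $k\ge(2^rn)^c$ and such a program has time $T$ and space $S$, then (2) holds for some $i$.*

The test inputs and the removal of exceptional inputs follow the lifting method of [Garg *et al.*, 2018; Lovett *et al.*, 2022]. The final count is modeled on the multi-switching lemma of [Håstad, 2014].

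Put $q=2^r$. Let $\mathcal Y$ be the set of all families $y$ of maps $y_v:[k]\to\Sigma_v$. View a partial assignment $\alpha$ over $[k]$ as a subset of $V\times[k]$, and write $y(\alpha)=(y_v(\alpha_v))_{v\in\operatorname{dom}\alpha}$. A set $\Lambda\subseteq\mathcal Y$ *shatters* $\alpha$ if $y(\alpha)$ takes all possible values as $y$ ranges over $\Lambda$.

We use two published results.

* [Pajor, 1985]: For every set $\Lambda$ of bit strings of equal length, there are at least $|\Lambda|$ sets of coordinates on which $\Lambda$ takes all patterns.
* [Park and Pham, 2024]: Let $\mathcal F$ be a nontrivial increasing family of subsets of a finite set, with minimal members of size at most $n$, where $n\ge2$. Let $p_c$ be the inclusion probability at which a random set lies in $\mathcal F$ with probability $1/2$. Then there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$, and $\sum_{\alpha\in\mathcal C}(p_c/(C_0\log n))^{|\alpha|}\le1/2$. Here $C_0$ is an absolute constant.

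LEMMA **7** *Let $|\Lambda|\ge\varepsilon|\mathcal Y|$ with $0<\varepsilon\le1/2$, and let $\rho\ge2C_0q\log n\log(1/\varepsilon)$. There is a family $\mathcal C(\Lambda)$ of nonempty partial assignments with $\sum_{\alpha\in\mathcal C(\Lambda)}\rho^{-|\alpha|}\le1/2$, such that every partial assignment not shattered by $\Lambda$ contains a member of it.*

Proof: Let $\mathcal F$ consist of the subsets of $V\times[k]$ that contain an unshattered partial assignment. It does not contain $\emptyset$, and we may assume that it is nonempty.

Write each $y_v(a)$ with $|F(v)|-1$ bits. By Pajor's result, $\Lambda$ takes all patterns on a uniformly random set of coordinates with probability at least $\varepsilon$. Such a set contains all the bits of a pair $(v,a)$ with probability at least $1/q$, independently for different pairs. So a random subset of $V\times[k]$ with inclusion probability $1/q$ lies outside $\mathcal F$ with probability at least $\varepsilon$.

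Let $m=\lfloor\log(1/\varepsilon)\rfloor+1$. The union of $m$ independent sets with inclusion probability $p_c$ lies outside $\mathcal F$ with probability at most $2^{-m}<\varepsilon$. Hence $mp_c>1/q$. Apply the Park–Pham theorem, and discard the members that are not partial assignments. □

**Proof of Theorem 3.** Put $\rho=8C_0qn\log n\log k$ and $\kappa=k/(12\rho q^2)$, taking $C_0\ge1$. Inequality (1) is trivial unless $h\ge1$ and $\kappa^\ell>L$. Since $\ell h\le n$, we may also assume $T\le k^n$. Then $q\le\rho\le k$. The number $\varepsilon=1/(T(kq+1)^n)$ satisfies $\log(1/\varepsilon)\le4n\log k$, so Lemma 7 applies with this $\rho$.

*Test inputs.* An assignment $x\in[k]^V$ gives the consistent network in which each table allows only the restriction of $x$. An element $y\in\mathcal Y$ gives the inconsistent network in which the table of $f$ allows $\alpha$ exactly when $y(\alpha)$ satisfies $E_f$. Write $g_t(x)$ and $g_t(y)$ for the values of line $t$ on these networks.

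Put $\mathcal Y_0=\mathcal Y$. Let $\mathcal Y_t$ consist of those $y\in\mathcal Y_{t-1}$ such that, for every $\alpha$,
$$\big|\{y'\in\mathcal Y_{t-1}: y'(\alpha)=y(\alpha),\ g_t(y')\le g_t(y)\}\big|\ge\varepsilon|\mathcal Y| .$$
Each of the at most $(kq+1)^n$ pairs $(\alpha,y(\alpha))$ removes fewer than $\varepsilon|\mathcal Y|$ elements, as is seen from the removed element with largest $g_t$. Hence $|\mathcal Y_{T-1}|\ge|\mathcal Y|/T\ge\varepsilon|\mathcal Y|$. By Lemma 7 and $k\ge\rho$, the set $\mathcal Y_{T-1}$ shatters at least half of all $x$.

Let $\Lambda(t,\alpha,\gamma)$ consist of the $\lceil\varepsilon|\mathcal Y|\rceil$ elements of $\{y\in\mathcal Y_{t-1}:y(\alpha)=\gamma\}$ with smallest $g_t$, with ties broken in a fixed order. It is undefined if there are too few elements. None of these sets depends on $x$.

*Queries.* Fix $x$ and define
$$Z_t^+=\{y(x):y\in\mathcal Y_{t-1},\ g_t(y)<g_t(x)\}.$$
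Define $Z_t^-$ in the same way, with $\mathcal Y_t$ in place of $\mathcal Y_{t-1}$. If $t$ has premises, monotonicity shows that $Z_t^+$ is contained in the union of their sets $Z_u^-$. If $t$ is an entry of the table of $f$, every member of $Z_t^+$ violates $E_f$. If $t$ is a constant, $Z_t^+$ is empty.

Let $\gamma$ be a partial assignment with values in the sets $\Sigma_v$, and let $\alpha$ be the restriction of $x$ to $\operatorname{dom}\gamma$. Say that $\gamma$ *settles* $u$ if $\Lambda=\Lambda(u,\alpha,\gamma)$ is undefined or shatters $x\setminus\alpha$. Then:

$(\ast)$ *If $\gamma$ settles $u$ and has a completion in $Z_u^-$, then all its completions are in $Z_u^+$.*

Indeed, let $y\in\mathcal Y_u$ witness the completion. By the definition of $\mathcal Y_u$, the set $\Lambda$ is defined, and $g_u(y')\le g_u(y)<g_u(x)$ for all $y'\in\Lambda$. Shattering now gives every completion.

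If $\gamma$ does not settle $u$, then $x\setminus\alpha$ contains a member of $\mathcal C(\Lambda)$. A *query* extends $\gamma$, with arbitrary values, to the variables of the first such member. The line $u$ is narrow at $\gamma$ if every sequence of queries for $u$ starting at $\gamma$ assigns fewer than $\ell$ new variables. Otherwise it demands the new variables of one offending sequence.

*Failure.* A partial assignment $\delta$ with domain $D$ is *viable* for $(K,\beta)$ if $|D\cap K|<s$ and some completion violates a single equation, whose scope meets $\beta(D\cap K)$.

Suppose that $(K',\beta')$ refines or equals $(K,\beta)$, that $D\subseteq D'$, and that $|D\cap K|,|D'\cap K'|<s$. Then
$$\beta'(D'\cap K')\subseteq\beta'(D\cap K')=\beta'(D\cap K)\subseteq\beta(D\cap K).$$
This has two consequences.

a) An assignment to $D$ that is viable for $(K,\beta)$ extends to an assignment to $D'$ that is viable for $(K',\beta')$. To see this, move the violation inside $\beta(D\cap K)$ by Lemma 5.

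b) An assignment to $D'$ that is viable for $(K',\beta')$ restricts to an assignment to $D$ that is viable for $(K,\beta)$.

A line $u$ *fails* at $(K,\beta,\gamma)$ if some viable $\delta\supseteq\gamma$ assigns fewer than $\ell$ variables of $K$ and has all its completions in $Z_u^+$. We check the hypotheses of Lemma 6 for those $x$ that $\mathcal Y_{T-1}$ shatters.

For (F1), $Z_T^+$ contains every assignment, and the empty assignment is viable by Lemma 5. Given a viable $\delta$, choose two scopes containing a common variable of its component $\beta(D\cap K)$. By Lemma 5, the violation can be moved to either one. So no equation is violated by all completions of $\delta$, and no axiom fails. Property (F2) follows from a) with $D'=D\cup P$.

For (F3), let $\delta$ witness that $t$ fails at $\pi=(K,\beta,\gamma)$. For each premise $u$ in turn, run its queries starting from the assignment of $\pi_u$. Answer according to $\delta$, extending $\delta$ by a) when necessary. By narrowness, $\delta$ never assigns more than $3(\ell-1)<s$ variables of $K$. We end with assignments $\delta_u\subseteq\delta$ that settle the premises, each with fewer than $\ell$ variables beyond those assigned at $\pi_u$. A completion of $\delta$ lies in $Z_t^+$, and hence in some $Z_u^-$. By $(\ast)$ and b), $\delta_u$ witnesses that $u$ fails at $\pi_u$.

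*Counting.* For uniformly random $x$, some line therefore has a stack of size at least $\ell h$ with probability at least $1/2$.

Fix $t$, and record a stack for $t$ of size $p$ step by step. For each step, record the demanding line, the members and values used in its offending sequence of queries, and the values that the stack assigns. The members recorded so far specify $x$ on all variables assigned so far. So the record itself determines the family $\mathcal C(\Lambda)$ from which the next member comes.

There are at most $3^p$ ways to divide $p$ into members and steps, at most $L^{p/\ell}$ choices of lines, and at most $q^{2p}$ choices of values. Each family has at most $\rho^j$ members of size $j$, so the members contribute at most $\rho^p$. A record can occur only if $x$ contains all its members, which has probability $k^{-p}$. Thus
$$\frac12\le T\sum_{p\ge\ell h}\left(\frac{3\rho q^2L^{1/\ell}}{k}\right)^p=T\sum_{p\ge\ell h}\left(\frac{L^{1/\ell}}{4\kappa}\right)^p\le\frac T3\left(\frac{L}{\kappa^\ell}\right)^h .$$
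This proves (1). If $k\ge(2^rn)^c$ with $c$ large enough, then $\kappa\ge\sqrt k$ and Lemma 4 applies. □

We can apply (1) to **AOC(i)** itself, with $H$ fixed and $k\to\infty$. This gives the converse of Theorem 1.

COROLLARY **1 (approximate min-max theorem)** *For every connected graph $G$ with at least two vertices, all integers $\ell>i\ge0$ and all $s\ge1$,*
$$e_i(G)\ge(\ell-i)\,h_{3\ell-2}(G)\qquad\text{and}\qquad e_{7s}(G)\le16s\,\big(h_s(G)+1\big).$$

When memory is very small, no constant is lost in the exponent. Taking $\ell=1$ in (1) and using $h_1(G)=td(G)$ gives the following.

COROLLARY **2** *Fix $H$ as in Section 2 and let $k\to\infty$. A monotone program that decides consistency in space $k^{o(1)}$ needs time $k^{td(G)-o(1)}$. AND/OR search without caching attains this exponent.*

## 8 Conclusion

Determinism makes time-space schemes incomparable on individual instances, but their guarantees for a given structure can still be compared. For large enough domains, neither the learning schemes of Section 3.2 nor the monotone programs of Section 3.3 improve on adaptive caching by more than polynomial factors, on any graph and at any memory bound. The common trade-off is described by the numbers $h_s(G)$.

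Several limits remain. The constants in the exponents are large. We prove that a good pseudo tree exists, but give no efficient way to find it. The hard networks need domains exponential in $r$, and we do not know whether this can be avoided. Finally, the results do not cover solvers that introduce new variables or use linear algebra modulo 2.

## References

[Alekhnovich *et al.*, 2002] M. Alekhnovich, E. Ben-Sasson, A. Razborov, and A. Wigderson. Space complexity in propositional calculus. *SIAM Journal on Computing*, 31(4), 2002.

[Atserias *et al.*, 2007] A. Atserias, A. Bulatov, and V. Dalmau. On the power of $k$-consistency. In *ICALP'07*, 2007.

[Beame *et al.*, 2012] P. Beame, C. Beck, and R. Impagliazzo. Time-space tradeoffs in resolution: Superpolynomial lower bounds for superlinear space. In *STOC'12*, pages 213–232, 2012.

[Beck *et al.*, 2013] C. Beck, J. Nordström, and B. Tang. Some trade-off results for polynomial calculus. In *STOC'13*, 2013.

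[Buss *et al.*, 2001] S. Buss, D. Grigoriev, R. Impagliazzo, and T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. *Journal of Computer and System Sciences*, 62(2), 2001.

[Deeds *et al.*, 2025] K. Deeds, T. C. Merkl, R. Pichler, and D. Suciu. The space-time complexity of sum-product queries. arXiv:2509.11920, 2025.

[Diestel *et al.*, 1999] R. Diestel, T. R. Jensen, K. Yu. Gorbunov, and C. Thomassen. Highly connected sets and the excluded grid theorem. *Journal of Combinatorial Theory, Series B*, 75(1), 1999.

[Garg *et al.*, 2018] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *STOC'18*, 2018.

[Håstad, 2014] J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43(5), 2014.

[Komarath *et al.*, 2020] B. Komarath, A. Pandey, and C. S. Rahul. Graph homomorphism polynomials: Algorithms and complexity. arXiv:2011.04778, 2020.

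[Lovett *et al.*, 2022] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. In *ITCS'22*, 2022.

[Mateescu and Dechter, 2007] R. Mateescu and R. Dechter. A comparison of time-space schemes for graphical models. In *IJCAI'07*, 2007.

[Pajor, 1985] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[Park and Pham, 2024] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37(1), 2024.

[Pudlák, 1997] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3), 1997.

[Rambaud, 2025] C. Rambaud. Excluding a rectangular grid. arXiv preprint, 2025.

[Seymour and Thomas, 1993] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58(1), 1993.
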